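# On the interplay of data reuse and gradient convergence in sigmoid networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for randomly stopped backpropagation assume a fresh instance at every gradient evaluation, whereas training visits a fixed dataset many times. We ask how many of these visits can count as fresh. For single-layer sigmoid networks we determine the worst-case population gradient, up to logarithmic factors, in terms of the stepsize, batch size, number of iterations, network size and sample size. With $S$ instances of length $d_x$, only about $\max\{1,S/d_x^2\}$ epochs are useful. For wide inputs, a stepsize tuned as if $C$ epochs were fresh makes the squared gradient $\sqrt C$ times larger, instead of $\sqrt C$ times smaller. We also construct one distribution on which every iterate of full-batch descent, and of constant-stepsize stochastic gradients, stays away from stationarity. No stopping rule can therefore remove the resulting sample size requirement.

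## I. Introduction

In applications such as medical imaging, an instance costs far more than a gradient step, and networks are trained for hundreds of epochs on small datasets. A convergence theory for this regime should say how much data to collect.

Ithapu, Ravi and Singh [1] approach this question through the randomized stochastic gradient method (RSG) of Ghadimi and Lan [2]. For a single-layer sigmoid network, $N$ iterations with batch size $B$ give an expected squared gradient of order $1/\sqrt{BN}$. They convert this into a sample size $S$ by assuming $SC\approx BN$, where $C$ is the number of epochs. The conversion treats repeated instances as new ones, so it must fail for large $C$. We determine where it fails and what replaces it.

*Overview:* Reuse adds one term to the convergence bound. This term grows linearly with training time until it reaches a level set by the input length. The upper bound combines known tools. The main work is to show that ordinary training of one sigmoid neuron, started at zero, attains it.

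Our **contributions** are: **(a)** matching upper and lower bounds, up to logarithms, for RSG on reused data, with a transition at $S\approx d_x^2$; **(b)** a lower bound for all iterates simultaneously, which gives the sample complexity of the $(\epsilon,\delta)$-solutions of [1] at constant $\delta$; and **(c)** an extension of the lower bound in (a) to input dropout.

### A. Related Work

Lower bounds for nonconvex stochastic gradients [3], [4] count calls to an oracle with fresh noise, on objectives designed for the purpose. They do not measure the effect of reuse on a given network.

The closest upper bounds come from uniform convergence of gradients, due to Mei, Bai and Montanari [5] and to Foster, Sekhari and Sridharan [6]. Lei and Tang [7] combine uniform convergence with a bound on the norm of the iterates, and our upper bound follows that approach. Lei [8] uses stability to obtain a dimension-free gradient norm $O(S^{-1/6})$ for general smooth losses. To our knowledge, no earlier work shows that the trajectory of a sigmoid neuron attains the uniform convergence bounds.

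Overfitting lower bounds for gradient methods [10]–[12] concern the excess risk of convex losses. In the other direction, reuse can help in specific single-index models [13].

Three earlier ideas enter our examples. Auer, Herbster and Warmuth [14] created exponentially many local minima for one neuron by repeating a small example in orthogonal directions. Adding many small selection biases in a single statistic is familiar from adaptive data analysis [15]. Using a flat direction against small stepsizes and a noisy one against large stepsizes is standard, see [3].

## II. Preliminaries

### A. Notation

As in [1], $\mathcal X$ is a distribution of pairs $(x,y)\in[0,1]^{d_x}\times[0,1]^{d_y}$, $\sigma$ is the logistic sigmoid, and the single-layer network (1-NN) has objective
$$f(W)=\mathbb E\,\|y-\sigma(Wx)\|^2 .$$
The training set consists of $S$ independent instances, and $\hat f$ is its average loss.

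RSG starts at $W^1=0$. Iteration $k$ draws $B$ training instances uniformly with replacement and subtracts $\gamma_k$ times their average gradient. We write $B=\infty$ for full-batch descent. The output is $W^R$ for a stopping iteration $R\le N$, and $C=BN/S$ is the number of epochs.

The smoothness constant of $f$ can be of order $d_x$, so we assume $0<\gamma_k\le 1/d_x$ throughout. For a constant stepsize, the *normalized stepsize* and *training time* are
$$\eta=\gamma d_x,\qquad t=\eta N .$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $K_0$ is a sufficiently large absolute constant.

### B. Roadmap

The main example has $m$ pairs of inputs with rare positive labels. All of them share one weight, which acts as a bias. Given this bias, the neuron can fit only one input of each pair, and the population is indifferent between the two choices.

The training set breaks each tie by a relative amount of about $\sqrt{m/S}$. Negative curvature amplifies this imbalance, and by time $m\log S$ the neuron has selected the luckier input in most pairs. The selected label frequencies are too high on average, and the errors add up in the derivative with respect to the shared weight. The squared population gradient is then about $m/S$. All proofs are in the Appendix.

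**Why the population gradient?** On reused data, the argument of [2] still controls $\nabla\hat f$, even when $S=1$. Only $\nabla f$, the quantity studied in [1], can lead to a sample size.

## III. Single-layer Networks

Let $R\sim\mathrm{Unif}[1,N]$, and define the normalized worst case
$$\Gamma=\frac1{d_xd_y}\sup_{\mathcal X}\ \mathbb E\,\|\nabla f(W^R)\|^2 .$$
The expectation is over the training set, the mini-batches and $R$.

**Theorem III.1 (1-NN, Reused Data).** *Consider RSG with a constant stepsize and $t\ge1$. Let $d_x,S\ge K_0$ and $\Lambda=\log(NS)$. Then*
$$\frac1t+\frac\eta B+\frac{\min\{t,d_x,S\}}{S\Lambda^2}\ \lesssim\ \Gamma\ \lesssim\ \frac1t+\frac\eta B+\frac{\min\{t,d_x,S\}}{S}. \tag{1}$$

*Remarks:* The first two terms correspond to the single-layer bound of [1], and the third is the cost of reuse. Training time acts as an effective number of parameters until it reaches $d_x$.

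Without normalization, the second term is $d_x^2d_y\gamma/B$, which is $d_x$ times the order stated in [1]. Our proof of this term also applies to fresh instances, so the extra factor is needed there too.

**Corollary III.2 (Useful Epochs).** *In Theorem III.1, suppose $C\ge1$ and $B\le N$, and let*
$$C_*=\min\big\{C,\ \max\{1,S/d_x^2\}\big\}.$$
*Optimizing over the stepsizes allowed there,*
$$\frac1{\Lambda^2\sqrt{C_*S}}\ \lesssim\ \inf_\gamma\Gamma\ \lesssim\ \frac1{\sqrt{C_*S}} .$$

*Remarks:* Up to logarithms, a dataset used for $C$ epochs is worth $C_*S$ fresh instances. When $S\le d_x^2$, epochs after the first bring no worst-case gain.

Ignoring this limit can hurt. Balancing only the first two terms of (1) gives $t=\sqrt{CS}$ and predicts $1/\sqrt{CS}$. If $\sqrt{CS}\le\min\{d_x,S\}$, the true value at that stepsize is $\sqrt{C/S}$, up to logarithms.

## IV. Arbitrary Stopping

It is proposed in [1] to choose the stopping distribution by validation and to keep the best of several runs. The next result limits all such procedures, even if they know $\nabla f$ exactly. Let
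$$\psi=\min\Big\{\frac{d_x}{S},\ \frac1{\sqrt{S\log S}}\Big\}.$$

**Theorem IV.1 (1-NN, All Iterates).** *Let $d_x,S\ge K_0$.*

*(a) There is a distribution, depending only on $d_x,d_y,S$, with the following property. With probability at least $0.9$ over the training set, full-batch descent with any sequence of stepsizes in $(0,1/d_x]$ satisfies*
$$\inf_{k\ge1}\|\nabla f(W^k)\|^2\gtrsim d_xd_y\,\psi .$$

*(b) Let $\Lambda=\log(NTS)$ and $\min\{d_x,\sqrt S\}\ge K_0\Lambda$. There is a distribution, depending only on $d_x,d_y,S,\Lambda$, with the following property. Perform $T$ runs of RSG on one training set. Each run has its own constant stepsize and batch size, which may depend on the data and on earlier runs. With probability at least $3/4$, all $NT$ iterates satisfy*
$$\|\nabla f(W^k)\|^2\gtrsim d_xd_y\,\psi/\Lambda^4 .$$

**Definition 1** (after [1]). The outputs of $T$ runs give an $(\epsilon,\delta)$-*solution* if, with probability at least $1-\delta$, one of them has $\|\nabla f\|^2\le\epsilon$.

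**Corollary IV.2 (Sample Complexity).** *Let $\epsilon\le d_xd_y$ and*
$$S_\epsilon=\min\Big\{\frac{d_x^2d_y^2}{\epsilon^2},\ \frac{d_x^2d_y}{\epsilon}\Big\}.$$
*If $S\ge K_0S_\epsilon$, one suitably tuned run gives an $(\epsilon,1/2)$-solution for every $\mathcal X$. Conversely, in the setting of Theorem IV.1(b), obtaining one for every $\mathcal X$ requires $S\gtrsim S_\epsilon/\Lambda^9$.*

*Remarks:* For wide inputs, the normalized rate $S^{-1/2}$ is a limitation of the training procedure. Using random projections, Arora et al. [9] reach a dimension-free squared gradient $\tilde O(S^{-4/5})$ for smooth Lipschitz generalized linear losses, even under differential privacy.

## V. Single-layer with Dropout

Now keep each input coordinate with probability $\zeta\in(0,1]$, drawing a new mask at every use of an instance. Let $f_\zeta$ be the population loss averaged over masks. Dropout scales expected inner products by $\zeta^2$, so we set $\gamma=\eta/(\zeta^2d_x)$ with $\eta\le1$ in this section.

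**Corollary V.1 (Reuse vs. Dropout).** *Fix $\zeta,\eta,N$, a finite $B$ and $S\ge K_0$, with $t=\eta N\ge1$. For $R\sim\mathrm{Unif}[1,N]$,*
$$\liminf_{d_x\to\infty}\ \sup_{\mathcal X}\frac{\mathbb E\|\nabla f_\zeta(W^R)\|^2}{\zeta^2d_xd_y}\ \gtrsim\ \frac1t+\frac\eta B+\frac{\min\{t,S\}}{S\log^2(NS)} .$$

*Remarks:* When features are redundant, a new mask does not make an old instance fresh.

All our bounds are worst-case statements about gradients, and their constants are too large for numerical use. We do not treat hidden layers, random reshuffling or other initializations. Varying stepsizes are covered only for full batches and under the noise condition of Proposition A.3.

## Appendix: Proofs

### A. Reduction to one neuron

The rows of $W$ are updated separately. Upper bounds add over rows, and lower bounds multiply by $d_y$ if all outputs receive the same label. So we take $d_y=1$.

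Let $\ell(a,y)=(\sigma(a)-y)^2$, with primes denoting derivatives in the margin $a$. We use $\sigma'\le\frac14$, $|\sigma''|\le\sigma'$ and $|\ell'|,|\ell''|\le\frac12$.

Suppose $x=Uz$ with $U^\top U=\chi I$. Then $\theta_k=(W^kU)^\top$ follows RSG for a neuron with input $z$ and stepsizes $\eta_k=\chi\gamma_k$. Denote its objectives by $F,\hat F$, and put $t_k=\sum_{i<k}\eta_i$. Since $\nabla f=U\nabla F$ and $\nabla\hat f=U\nabla\hat F$, returning to the network multiplies squared gradient norms by $\chi$. We always have $\chi\le d_x$, so $\eta_k\le1$.

**Lemma A.1 (Slow input).** *Suppose coordinate $i$ is nonzero in only one atom of the distribution. Let this atom have label $1$, probability at least $1/10$ and $z_i=s$. If $t_k\le s^{-2}$ and the other coordinates contribute at most $1$ in absolute value to its margin, then $|\partial_iF(\theta_k)|\gtrsim s$.*

*Proof.* We have $|\theta_{k,i}|\le st_k$. The margin therefore lies in $[-2,2]$, where $|\ell'(\cdot,1)|\gtrsim1$. ∎

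### B. The upper bound in Theorem III.1

This part holds for all $d_x$ and $S$. Take $U=\sqrt{d_x}\,I$, so that $\|z\|\le1$ and $\eta_k=\eta$. As $\hat F$ is $1$-smooth,
$$\mathbb E\hat F(\theta_{k+1})\le\mathbb E\hat F(\theta_k)-\frac\eta2\,\mathbb E\|\nabla\hat F(\theta_k)\|^2+\frac{\eta^2}{2B}.$$
Summing, as in [2], and using $0\le\hat F\le1$ gives
$$\mathbb E\|\nabla\hat f(W^R)\|^2/d_x\le 2/t+\eta/B. \tag{2}$$

Next, $|a\,\ell'(a,y)|\le2|a|e^{-|a|}\le1$. Hence $\|\theta_{k+1}\|^2\le\|\theta_k\|^2+3\eta$, and all iterates satisfy $\|\theta_k\|^2\le3t$. Let $\Delta$ be the supremum of $\|\nabla F-\nabla\hat F\|$ over this ball. It is the largest deviation between population and sample means of the functions $\ell'(\theta\cdot z,y)\,(w\cdot z)$ with $\|w\|\le1$.

We use three standard facts about Rademacher complexity.

- Composing a class of pairs of functions with Lipschitz maps $\mathbb R^2\to\mathbb R$, which may depend on the instance, gives complexity at most $\sqrt2$ times the Lipschitz constant times the sum of the two complexities [16].
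- Linear functions of norm at most $r$ have complexity at most $r/\sqrt S$ on the unit ball.
- A class of VC dimension $V$ has complexity $O(\sqrt{V/S})$ [17, §8.3].

Our functions are $O(1)$-Lipschitz in the pair $(\sigma(\theta\cdot z),\,w\cdot z)$. The class $\sigma(\theta\cdot z)$ has complexity $O(\sqrt{t/S})$ by the first two facts. It also has complexity $O(\sqrt{d_x/S})$, because
$$\sigma(\theta\cdot z)=\int\mathbf 1\{\theta\cdot z\ge a\}\,\sigma'(a)\,da$$
is an average of halfspace indicators. Symmetrization gives $\mathbb E\Delta\lesssim\sqrt{\min\{t,d_x\}/S}$.

Changing one instance changes $\Delta$ by at most $1/S$, so $\operatorname{Var}\Delta\le1/S$ by the Efron–Stein inequality. Also $\Delta\le1$. Thus $\mathbb E\Delta^2\lesssim\min\{t,d_x,S\}/S$, and (2) completes the proof. ∎

### C. Mini-batch noise

Consider the following distribution on $\mathbb R^{J+1}\times[0,1]$.

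- For $1\le i\le J$, the atoms $(\mathbf e_i,\frac14)$ and $(\mathbf e_i,\frac34)$ each have probability $1/(8J)$.
- The atom $(J^{-1/2}\mathbf e_0,1)$ has probability $1/4$.
- With probability $1/2$, the input is zero.

**Proposition A.2.** *Let $J$ exceed an absolute constant and let $S\ge640J^2$. With probability at least $0.9$, the training set has the following property. For every constant stepsize $\bar\eta\le1$, finite $B$ and index $k$,*
$$\|\nabla F(\theta_k)\|^2\gtrsim\frac{\bar\eta}{BJ}$$
*except with probability $e^{-cJ}$ over the mini-batches, where $c>0$ is absolute.*

*Proof.* By Chebyshev's inequality, each of the first $2J$ atoms has empirical frequency in $[\frac1{16J},\frac3{16J}]$, except with total probability $64J^2/S\le0.1$. Fix such a training set. Lemma A.1 handles $t_k\le J$, so it remains to treat $t_k>J$.

We look only at coordinates $1,\dots,J$. A single-instance step leaves $\theta_i$ unchanged or moves it part of the way to $\sigma^{-1}(y)=\pm\log3$. A mini-batch step averages such steps. Hence $|\theta_i|\le\log3$ always.

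Take two independent runs, with difference $D_k$, and put $\tau=\bar\eta/B$. Given the past,
$$D_{k+1}=A+\tau\Xi,$$
where $A$ is the conditional mean and $\Xi$ is a sum of $B$ independent copies of a centered vector $\xi$. Since $\hat F$ is separable and $|\partial_i^2\hat F|\le1/(2J)$,
$$(1-\bar\eta/J)\|D_k\|^2\le\|A\|^2\le4\|D_k\|^2 .$$
Moreover,
$$\|A\|_\infty\le2\log3,\qquad \|\xi\|_1\le2,\qquad \mathbb E\langle A,\xi\rangle^2\le\|A\|^2/J,\qquad \mathbb E\|\xi\|^2\gtrsim1 .$$
The last bound holds because the two labels of $\mathbf e_i$ give gradients differing by $\sigma'(\theta_i)\ge3/16$.

Let $X_k=\|D_k\|^2/\tau$ and $V=\|\Xi\|^2/B$. Then
$$X_{k+1}\ge(1-\bar\eta/J)X_k+2\langle A,\Xi\rangle+\bar\eta V .$$
A centered variable $Y$ bounded by an absolute constant has $\mathbb Ee^Y\le e^{O(\mathbb EY^2)}$. Therefore
$$\mathbb Ee^{-4\langle A,\Xi\rangle}\le e^{O(\bar\eta X_k/J)}.$$
Also $\mathbb EV\gtrsim1$ and $\mathbb EV^2\lesssim1$. By the Paley–Zygmund inequality, $V\gtrsim1$ with constant probability, so $\mathbb Ee^{-2\bar\eta V}\le e^{-2c_1\bar\eta}$ for an absolute $c_1>0$. Cauchy–Schwarz now gives, for an absolute $K_1\ge1$,
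$$\mathbb E[e^{-X_{k+1}}\mid\text{past}]\le\exp\big(-(1-K_1\bar\eta/J)X_k-c_1\bar\eta\big).$$

Put $\phi_k=-\log\mathbb Ee^{-X_k}$. For $J\ge K_1$, Jensen's inequality yields
$$\phi_{k+1}\ge(1-K_1\bar\eta/J)\phi_k+c_1\bar\eta .$$
As $\phi_1=0$, we obtain $\phi_k\ge c_2J$ when $t_k>J$, with $c_2=c_1/(2K_1)$. Hence $\Pr(X_k\le c_2J/2)\le e^{-c_2J/2}$.

That event occurs whenever both runs have squared norm at most $c_2J\tau/8$. By independence, one run does so with probability at most $e^{-c_2J/4}$. Finally, $|\partial_iF|\gtrsim|\theta_i|/J$ on $[-\log3,\log3]$. ∎

*Embedding.* For $d_x\ge2J+2$, let the columns of $U$ be the indicators of $J+1$ disjoint blocks of length $\chi=\lfloor d_x/(2J+2)\rfloor$, in the second half of the input coordinates. The conclusion becomes
$$\|\nabla f(W^k)\|^2\gtrsim\frac{\chi^2\gamma}{BJ}\gtrsim\frac{d_x\eta}{BJ^3}. \tag{3}$$

### D. The overfitting example

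We choose absolute constants below in the order $\alpha,\mu,\delta,q,M,\beta,\rho_0,K$. Of these, $M$ and $K$ are large and the others small. Let
$$K\le m\le\frac S{K\log S},\qquad t_*\ge Km\log S,$$
and put
$$s=t_*^{-1/2},\qquad \kappa^2=\frac{Km\log S}{t_*}\le1,\qquad b^*=\log(q/4).$$
The distribution on $\mathbb R^{m+2}\times[0,1]$ is:

| Role | Input $z$ | Label | Probability |
|---|---|---|---|
| anchor | $\mathbf e_0$ | $\sigma(b^*)$ | $1/4$ |
| pair $j=1,\dots,m$ | $\mathbf e_0\pm\kappa\mathbf e_j$ | Bernoulli$(q)$ | $\beta/(2m)$ each |
| slow input | $s(\mathbf e_0+\mathbf e_{m+1})$ | $1$ | $1/4-\beta$ |
| remainder | $0$ | $0$ | $1/2$ |

Write $b$ for the shared weight (coordinate $0$ of $\theta$), $u=b-b^*$, and $v_j$ for $\kappa$ times coordinate $j$.

**Proposition A.3.** *With probability at least $0.9$, the training set has the following property. Let $\Lambda\ge\log(NS)$, and use stepsizes $\eta_k\le1$, fixed before the run, with*
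$$\tau:=\max_k\eta_k/B\le\frac m{KS\Lambda}.$$
*Except with probability $e^{-\Lambda}$ over the mini-batches, all $k\le N$ satisfy:*

*(i) if $t_k\le t_*$, then $\|\nabla F(\theta_k)\|^2\gtrsim1/t_*$;*

*(ii) if $t_k\ge t_*$, then, for an absolute $c_*>0$,*
$$\partial_b(F-\hat F)(\theta_k)\ge2c_*\sqrt{\frac mS},\qquad |\partial_b\hat F(\theta_k)|\le c_*\sqrt{\frac mS}+O\Big(\frac{\log S}{t_*}\Big).$$

*For $B=\infty$, both statements hold for all $k\ge1$ and all stepsizes $\eta_k\le1$.*

*Proof.* **Step 1: the training set.** Let $n_{j\pm}$ count the occurrences of $\mathbf e_0\pm\kappa\mathbf e_j$, and let $n^1_{j\pm}$ count those with label $1$. Define
$$n=\frac{q\beta S}{2m},\qquad Z_{j\pm}=\frac{n^1_{j\pm}-n}{\sqrt n},\qquad Y_{j\pm}=\frac{q\,n_{j\pm}-n}{\sqrt n}.$$
These variables are centered, with $\mathbb EZ_{j\pm}^2\le1$ and $\mathbb EY_{j\pm}^2\le q$. Note that $n\ge\frac12q\beta K\log S$.

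Call pair $j$ *decisive* if $|Z_{j+}-Z_{j-}|\ge\alpha$ and $|Y_{j\pm}|\le\alpha^2$. We require $q\le\alpha^5$. For large $K$, the following hold together with probability at least $0.9$.

- **(G1)** The anchor and the slow input have frequencies within $10/\sqrt S$ of their probabilities.
- **(G2)** All $|Z_{j\pm}|$ and $|Y_{j\pm}|$ are at most $\delta\sqrt n$.
- **(G3)** $\sum Z_{j\pm}^2\le200m$, $\ \sum Y_{j\pm}^2\le200qm$ and $|\sum Z_{j\pm}|\le15\sqrt m$.
- **(G4)** At most $400\alpha m$ pairs are not decisive, and at least $m/2$ pairs have $|Z_{j+}-Z_{j-}|\ge10^{-3}$.

Indeed, Markov's and Chebyshev's inequalities bound the failure probability of (G1) and (G3) by $0.04$. Chernoff's bound gives $8me^{-\delta^2n/3}\le0.01$ for (G2).

For (G4), condition on $l=n^1_{j+}+n^1_{j-}$. Then $n^1_{j+}$ is Binomial$(l,\frac12)$, whose atoms have mass at most $l^{-1/2}$. Since $\Pr(l<n)\le2/n$,
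$$\Pr(|Z_{j+}-Z_{j-}|<a)\le a+n^{-1/2}+2/n\le2a\qquad\text{for }a\in\{\alpha,10^{-3}\}.$$
Also $\Pr(|Y_{j\pm}|>\alpha^2)\le\alpha$. By Markov's inequality, (G4) fails with probability at most $0.02$. We now fix a training set satisfying (G1)–(G4).

**Step 2: the landscape of a pair.** Define
$$P(r)=\frac{\sigma'(b^*+r)}q=\frac{e^r/4}{(1+qe^r/4)^2},\qquad Q(r)=\frac{(\sigma\sigma')(b^*+r)}{q^2}=\frac{e^{2r}/16}{(1+qe^r/4)^3},$$
$$H_{j\pm}=\frac{Z_{j\pm}P-Y_{j\pm}Q}{\sqrt n},\qquad \lambda=\frac{q^2\beta}m .$$
Input $(j,\pm)$ has margin $b^*+r$ with $r=u\pm v_j$. It contributes $(n_{j\pm}\sigma^2-2n^1_{j\pm}\sigma+n^1_{j\pm})/S$ to $\hat F$. The derivative of this contribution in $r$ is
$$-\lambda\,(P-Q+H_{j\pm})(r). \tag{4}$$
For $F$, the same formula holds without $H_{j\pm}$. Thus $-\partial_{v_j}\hat F=\lambda G_j(u,v_j)$, where
$$G_j(u,v)=(P-Q+H_{j+})(u+v)-(P-Q+H_{j-})(u-v).$$

Write $G_j(u,v)=G_j(u,0)+a_j(u,v)\,v$. On $|r|\le3$, the functions $P,Q$ and their first derivatives in $r$ and $q$ are bounded uniformly over $q\in[0,1]$. So for $|u|\le1$ and $|v|\le2$, (G2) gives
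$$a_j(u,v)=\int_{-1}^1(P-Q)'(u+wv)\,dw+O(\delta).$$
At $q=u=0$ the integral equals
$$\frac{\sinh v}{2v}\Big(1-\frac{\cosh v}2\Big).$$
This function has absolute value below $0.9$ on $[-2,2]$. It is positive for $|v|<v^*$ and negative for $|v|>v^*$, where $v^*=\log(2+\sqrt3)\approx1.32$.

By continuity we can choose $\mu\in(0,1)$, then $\delta<\min\{\alpha,\mu/4\}$ and $q$, so that for $|u|\le\delta$ and $|v|\le2$,
$$|a_j|\le1,\qquad a_j\ge\mu\ \text{ if }|v|\le v^*-\alpha,\qquad a_j\le-\mu\ \text{ if }|v|\ge v^*+\alpha, \tag{5}$$
and also $\frac15\le P(u)\le\frac13$ and $Q(u)\le\frac1{10}$.

Put $\xi_j=(Z_{j+}-Z_{j-})/\sqrt n$. Then
$$G_j(u,0)=\xi_jP(u)-(Y_{j+}-Y_{j-})Q(u)/\sqrt n .$$
For $|u|\le\delta$ it follows that
$$|G_j(u,0)|\le\delta\ \text{ for all pairs},\qquad G_j(u,0)/\xi_j\ge\tfrac16\ \text{ for decisive pairs}. \tag{6}$$
With $q$ fixed, choose $M\ge1$ bounding $P+Q$, $|G_j|$ and $|\partial_vG_j|$ everywhere. Decisive pairs then satisfy $|G_j(u,0)|\le M|\xi_j|$ for every $u$.

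**Step 3: removing the mini-batch noise.** Let $h_k=\kappa^2\lambda\eta_k\le\eta_k/K$. Suppressing the index $j$ on $v$, the updates are
$$u_{k+1}=u_k-\eta_k\partial_b\hat F(\theta_k)+\eta_k\varepsilon^0_k,\qquad v_{k+1}=v_k+h_kG_j(u_k,v_k)+\kappa^2\eta_k\varepsilon^j_k .$$
Given the past, each $\varepsilon$ is an average of $B$ independent centered terms bounded by $1$. Each term has variance at most $1$ for $\varepsilon^0$ and, by (G2), at most $\beta/m$ for $\varepsilon^j$. Starting from zero, define
$$\omega^0_{k+1}=(1-\eta_k)\omega^0_k+\eta_k\varepsilon^0_k,\qquad \omega^j_{k+1}=(1-h_k)\omega^j_k+\kappa^2\eta_k\varepsilon^j_k .$$

For fixed $k$, each $\omega_k$ is a sum of martingale differences bounded by $\tau$. Their total conditional variance is at most $\tau/q^2$. This follows from $\sum_{i<k}h_i\prod_{i<l<k}(1-h_l)\le1$ and the same inequality for the $\eta_i$.

Freedman's inequality [18] bounds the probability of a deviation $\rho$ by $2\exp(-\rho^2/(2V+2\tau\rho))$ when the differences are bounded by $\tau$ and the total conditional variance by $V$. Take $\rho=\rho_0/\sqrt n$. Then
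$$\Pr(|\omega_k|>\rho)\le2e^{-q^2\rho^2/(4\tau)}\le2e^{-q^2\rho_0^2K\Lambda/4}.$$
There are $N(m+1)\le e^\Lambda$ such variables. For large $K$, all are at most $\rho$ in absolute value, except with probability $e^{-\Lambda}$. For $B=\infty$ they vanish. The rest of the proof is deterministic.

Set $\tilde u_k=u_k-\omega^0_k$ and $\tilde v_k=v_k-\omega^j_k$. Let $g_k$ be $\partial_b\hat F$ at this modified point, with the slow coordinate unchanged. Margins change by at most $2\rho$, so $|g_k-\partial_b\hat F(\theta_k)|\le\rho$. Subtracting the recursions gives
$$\tilde u_{k+1}=\tilde u_k-\eta_k(g_k+r_k),\qquad |r_k|\le2\rho, \tag{7}$$
$$\tilde v_{k+1}=\tilde v_k+h_k\big(G_j(u_k,\tilde v_k)+r'_k\big),\qquad |r'_k|\le2M\rho. \tag{8}$$
We now fix
$$\nu=\frac{q^2}{400},\qquad \beta=\frac{\nu\delta}8,\qquad c_0=10^{-5}q^2\beta,\qquad \rho_0=\min\Big\{\frac{\nu c_0}3,\frac\alpha{120M}\Big\}.$$

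**Step 4: the shared weight.** The anchor has frequency at least $1/5$, and $\sigma'\ge q/12$ on $[b^*-1,1]$. On this interval the anchor's contribution to $\partial_b\hat F$ is therefore $au$ for some $a\in[\nu,1]$. All other inputs contribute at most $\beta+s$ in absolute value.

For large $K$ we have $\beta+s+2\rho\le\nu\delta/4$. Starting from $\tilde u_1=|b^*|$, induction in (7) gives numbers $\Pi_k$ with
$$\big|\tilde u_k-\Pi_k|b^*|\big|\le\delta/4,\qquad 0\le\Pi_k\le e^{-\nu t_k}.$$
In particular, $b^*+\tilde u_k$ stays in $[b^*-1,1]$, as the induction requires. Also $s|b_k|\le1$ for large $K$, so Lemma A.1 proves (i).

Let $t_0=\nu^{-1}\log(4|b^*|/\delta)$, and let $k_0$ be the first index with $t_{k_0}\ge t_0$. For large $K$, $t_{k_0}\le t_0+1\le t_*/2$. If there is no such index, (ii) is vacuous. For $k\ge k_0$, both $|\tilde u_k|$ and $|u_k|$ are at most $\delta$.

On $|u|\le\delta$ we have $\sigma'(b)\ge q/6$ and $|\sigma(b)-\sigma(b^*)|\le\sigma'(b)/2$. The anchor's loss thus has $\ell''\ge\sigma'(b)^2$, and it contributes at least $2\nu$ to $\partial_b^2\hat F$. Consequently $\nu\le\partial_b^2\hat F\le1$ there.

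In one step, each $\tilde v$ moves by at most $2Mh_k$, and the slow coordinate changes its margin by at most $s^2\eta_k$. Moving $\tilde u$ first and these coordinates afterwards, we get for $k\ge k_0$
$$|g_{k+1}|\le(1-\nu\eta_k)|g_k|+\eta_k\,(2\rho+M\kappa^2\lambda+s^2).$$
Here $\kappa^2\lambda\le K\log S/t_*$ and $s^2=1/t_*$. So for $t_k\ge t_*$,
$$|\partial_b\hat F(\theta_k)|\le e^{-\nu t_*/2}+\frac{3\rho}\nu+O\Big(\frac{\log S}{t_*}\Big)\le\frac{c_0}{\sqrt n}+O\Big(\frac{\log S}{t_*}\Big). \tag{9}$$

**Step 5: each decisive pair selects its luckier input.** In (8) we have $|r'_k|\le\alpha/(60\sqrt n)$. This is at most $|\xi_j|/60$ for decisive pairs. For large $K$ it is also at most $\delta$, and each step moves $\tilde v$ by at most $2M/K\le\alpha$.

Before $k_0$, the $h_k$ sum to at most $(t_0+1)/K$. Thus $|\tilde v_{k_0}|\le1$ for every pair. For a decisive pair, the bracket in (8) is at most $3M|\xi_j|$ in absolute value while $|\tilde v_k|\le|\xi_j|$. Hence $|\tilde v_{k_0}|\le|\xi_j|/20$ for large $K$.

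From $k_0$ on, (5) and (6) apply. When $v^*+\alpha\le|\tilde v_k|\le2$, the step points towards zero, because $\mu>2\delta$. So $|\tilde v_k|\le v^*+2\alpha$ for every pair.

Consider a decisive pair, and assume by symmetry that $\xi_j>0$. When $-\xi_j/20\le\tilde v_k\le v^*-\alpha$, the bracket in (8) is at least
$$\mu\max\{\tilde v_k,0\}+\xi_j\Big(\frac16-\frac1{20}-\frac1{60}\Big)\ \ge\ \mu\Big(\tilde v_k+\frac{\xi_j}{10}\Big).$$
The quantity $\tilde v_k+\xi_j/10$ starts at no less than $\alpha/(20\sqrt S)$. It is multiplied by at least $e^{\mu h_k/2}$ per step until $\tilde v_k>v^*-\alpha$. Once $t_k\ge t_*$,
$$\sum_{k_0\le i<k}h_i\ \ge\ \tfrac12\kappa^2\lambda t_*=\tfrac12q^2\beta K\log S,$$
so for large $K$ that level has been crossed. Afterwards $\tilde v_k\ge v^*-2\alpha$, since steps have length at most $\alpha$ and are positive just below $v^*-\alpha$.

As $\rho\le\alpha$, every iterate with $t_k\ge t_*$ satisfies
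$$|u|\le\alpha,\qquad |v_j|\le2\ \text{ for all }j,\qquad |v_j-v^*\operatorname{sgn}\xi_j|\le3\alpha\ \text{ for decisive }j. \tag{10}$$

**Step 6: the selection biases add up.** In this step the constants in $O(\cdot)$ are independent of all the chosen constants. At $q=0$ we have $P(\pm v^*)=\frac12\pm\frac{\sqrt3}4$. By (10), a decisive pair satisfies
$$Z_{j+}P(u+v_j)+Z_{j-}P(u-v_j)=\frac{Z_{j+}+Z_{j-}}2+\frac{\sqrt3}4|Z_{j+}-Z_{j-}|+O(\alpha)\big(|Z_{j+}|+|Z_{j-}|\big).$$
For the other pairs, the same holds with $O(1)$ in place of $O(\alpha)$.

By (G3), (G4) and Cauchy–Schwarz, these errors sum to $O(\sqrt\alpha\,m)$. The terms $Y_{j\pm}Q$ sum to $O(\sqrt q\,m)$. Therefore
$$\sqrt n\sum_{j,\pm}H_{j\pm}(u\pm v_j)\ \ge\ \frac{\sqrt3}4\cdot\frac m{2000}-O(\sqrt\alpha\,m+\sqrt m)\ \ge\ 10^{-4}m,$$
provided $\alpha$ was chosen small and $K$ large.

By (G1), the anchor and the slow input contribute at most $10/\sqrt S$ to $|\partial_b(F-\hat F)|$. Using (4),
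$$\partial_b(F-\hat F)(\theta_k)\ge\frac{10c_0}{\sqrt n}-\frac{10}{\sqrt S}\ge\frac{2c_0}{\sqrt n},$$
because $S/n\ge K$. Together with (9), this proves (ii) with $c_*=c_0\sqrt{2/(q\beta)}$. ∎

*Embedding.* Let $d'$ be the largest power of two with $d'\le d_x/2$, and suppose $m\le d_x/8$. Take a Hadamard matrix of order $d'$ whose first column is all ones. Let $U$ consist of its first $m+2$ columns, multiplied by $\frac12$ and padded with zero rows.

Every input has $\sum_{j\ge1}|z_j|\le z_0\le1$, so $Uz\in[0,1]^{d_x}$. Only the first half of the input coordinates is used, and $\chi=d'/4\ge d_x/16$.

### E. Proofs of the main results

**Lower bound in Theorem III.1.** We bound $\Gamma$ below by each of the three terms.

The single atom $x=t^{-1/2}\mathbf 1$, $y=1$ gives $\Gamma\gtrsim1/t$, by Lemma A.1 with $U=\mathbf 1$. Inequality (3), with $J$ a large constant, gives $\Gamma\gtrsim\eta/B$.

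For the third term, let
$$m=\Big\lfloor\min\Big\{\frac{d_x}8,\ \frac{\min\{t/64,\,S\}}{K\log S}\Big\}\Big\rfloor,\qquad t_*=Km\log S .$$
If $m<K$, then $t\lesssim\log S$ because $d_x,S\ge K_0$, and the first term dominates the third. So assume $m\ge K$. Then $m\gtrsim\min\{t,d_x,S\}/\Lambda$. If $\eta/B>m/(KS\Lambda)$, the second term dominates the third.

Otherwise Proposition A.3 applies. Since $t_k\ge(k-1)\eta/16$ and $t_*\le t/64$, we have $t_R\ge t_*$ with probability at least $1/2$. By (ii), (2) and the two lower bounds already proved,
$$\frac mS\ \lesssim\ \frac{\mathbb E\|\nabla f(W^R)-\nabla\hat f(W^R)\|^2}{d_x}\ \le\ 2\Gamma+\frac4t+\frac{2\eta}B\ \lesssim\ \Gamma .\qquad∎$$

**Corollary III.2.** Here $\eta/B=t/(CS)$, and $t$ ranges over $[1,N]$. At $t=\sqrt{C_*S}\le\sqrt{BN}\le N$, each term on the right of (1) is at most $1/t$.

For any $t$, the first two terms sum to at least $1/\sqrt{CS}$. Considering $t\le\sqrt S$ and $t>\sqrt S$ separately, the first and third terms on the right sum to at least $\min\{S^{-1/2},d_x/S\}$. The larger of these two bounds is $1/\sqrt{C_*S}$. The left side of (1) loses at most a factor $\Lambda^2$. ∎

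**Theorem IV.1.** Take
$$m=\big\lfloor\min\{d_x/8,\sqrt{S/\log S}\}\big\rfloor,\qquad t_*=KS/m.$$
These values are admissible, and $m/S\gtrsim\psi$. Part (i) of Proposition A.3 gives $\|\nabla F\|^2\gtrsim m/S$ up to time $t_*$. After that time, (ii) gives
$$\partial_bF\ge c_*\sqrt{m/S}-O(m\log S/S)\gtrsim\sqrt{m/S},$$
since $m\le\sqrt S$ and $S\ge K_0$. Taking $B=\infty$ proves (a).

For (b), also use the example of Proposition A.2, with $J$ of order $\Lambda$ and $e^{-cJ}\le e^{-\Lambda}$. The two embedded examples use disjoint coordinates, and each puts mass $1/2$ on nonzero inputs. Combine these nonzero atoms into one distribution. Each group of weights sees the other group's instances as zero inputs, so both propositions apply unchanged. Both events for the training set hold with probability at least $0.8$.

Condition on such a training set and on the earlier runs. If the current run has $\eta/B\le m/(KS\Lambda)$, the argument for (a) applies. Otherwise (3) gives $\|\nabla f\|^2\gtrsim d_xm/(S\Lambda^4)$. In either case, the bound fails somewhere in the run with probability at most $Ne^{-\Lambda}$. The total over all runs is at most $1/S\le0.05$. ∎

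**Corollary IV.2.** The upper bound of Corollary III.2, with $B=1$ and $C=S$, gives $\Gamma\lesssim\min\{S^{-1/2},d_x/S\}$. Markov's inequality proves sufficiency. Conversely, Theorem IV.1(b) forces $\epsilon\gtrsim d_xd_y\psi/\Lambda^4$. Solving for $S$ and using $\log S\le\Lambda$ gives the claim. ∎

**Corollary V.1.** Take a distribution with input length $S$ that attains the lower bound in (1) up to a constant. Repeat each coordinate $\lfloor d_x/S\rfloor$ times and pad with zeros. Let $\tilde x,\tilde x'$ be independently masked copies of the repeated inputs $x,x'$. By the law of large numbers,
$$\frac{\langle\tilde x,\tilde x'\rangle}{\zeta^2d_x}\to\frac{\langle x,x'\rangle}S\quad\text{in probability},$$
even if $x=x'$.

Condition on the training set, the mini-batch indices and two independent test instances. Since $W^1=0$, induction shows that every margin is a fixed continuous function of finitely many such normalized inner products. Each of them involves two distinct uses, and hence independent masks.

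The normalized squared gradient is the expectation, over the masked test instances, of their two loss derivatives times their normalized inner product. This integrand is bounded by $\zeta^{-2}$. By bounded convergence, the expected normalized squared gradient tends to that of the original distribution without dropout. ∎

## References

[1] V. K. Ithapu, S. N. Ravi and V. Singh. On the interplay of network structure and gradient convergence in deep learning. arXiv:1511.05297.

[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[3] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[5] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.

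[6] D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

[7] Y. Lei and K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. *IEEE TPAMI*, 2021.

[8] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. arXiv:2206.07082.

[9] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.

[10] I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[11] P. Zhang, J. Teng and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.

[12] S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

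[13] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.

[14] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[16] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
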